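\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{A Short Proof of the Thin Matrix Product Theorem\\ via a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Alman and Vassilevska Williams on thin matrix products, with its original exponents. Let $X$ be an $N\times D$ matrix and $Y$ a $D\times N$ matrix, with integer entries of absolute value $N^{O(1)}$. The theorem says that if $N\ge D^{18}$, then a deterministic word RAM can find any $N^2/\sqrt D$ prescribed entries of $XY$ in $O(N^2/D^{0.063})$ time. For all constants $\kappa>0$ and $0<\eps<0.1204$, it also saves a power of $D$ over $N^2$ when $D\le N^{\eps}$ and at most $N^2/D^{\kappa}$ entries are prescribed. An earlier simplification, by Karingula and Lovett, has weaker exponents.

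Like the original proof, ours starts from an identity of Sch\"onhage. After that it uses only Yates's recurrence, on strings over ten letters, in a form that never increases the number of zeros in a string. This recurrence encodes the inputs, fills a small table, and recovers each entry. It replaces the pruned recursion, the partition into boxes, and the entropy estimates of the original proof. We obtain the data structure version of the theorem at the same time. We also rederive the deterministic bounds $O(n^{1.9992})$ for $3$SUM and $O(n^{2.99942})$ for All-Pairs Shortest Paths without negative cycles, both for polynomially bounded integers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Until October 2026, much of fine-grained complexity rested on the belief that the classical running times for a few basic problems are optimal up to subpolynomial factors. Three of these problems are:
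\begin{itemize}
\item \textbf{$3$SUM}: Does a list of $n$ integers contain three whose sum is zero? The classical bound is $O(n^2)$.
\item \textbf{All-Pairs Shortest Paths} (APSP): Find all the distances in a directed $n$-vertex graph that has integer weights and no negative cycle. The classical bound is $O(n^3)$.
\item \textbf{Exact Triangle}: Does an $n$-vertex graph with integer edge weights have a triangle of total weight zero? The classical bound is again $O(n^3)$.
\end{itemize}
Alman and Vassilevska Williams~\cite{AV26}, presenting and extending an algorithm found by Anthropic's model Claude, improved all three bounds by polynomial factors. Their results are consequences of one theorem about matrix products. In this paper we give a simpler proof of that theorem, without weakening its statement.

\subsection{Thin matrix products}

Throughout, $X\in\Z^{N\times D}$ and $Y\in\Z^{D\times N}$ have entries of absolute value $N^{O(1)}$, and time is measured on a word RAM with $O(\log N)$-bit words. The product $XY$ is \emph{thin} if $D$ is at most a small power of $N$. The theorem says that a sparse set of \emph{wanted} entries of a thin product can be found in much less than $N^2$ time.

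\begin{theorem}[{\cite[Theorem~1]{AV26}}]\label{thm:wanted}
Let $W$ be a set of positions of $XY$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $N\ge D^{18}$ and $|W|\le N^2/\sqrt D$, then a deterministic algorithm finds the entries at these positions in $O(N^2/D^{0.063})$ time.
\item For all constants $0<\eps<0.1204$ and $\kappa>0$ there is a constant $\gamma>0$ such that, if $D\le N^{\eps}$ and $|W|\le N^2/D^{\kappa}$, then a deterministic algorithm finds them in $O(N^2/D^{\gamma})$ time.
\end{enumerate}
\end{theorem}

We prove the following stronger form, in which the positions are revealed only after preprocessing.

\begin{theorem}[{\cite[Theorem~3]{AV26}}]\label{thm:ds}
There are deterministic data structures that preprocess $X$ and $Y$, and then return any requested entry of $XY$, with the following bounds.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $N\ge D^{18}$, then preprocessing takes $O(N^2/D^{0.063})$ time and a query takes $O(D^{0.437})$ time.
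\item For all constants $0<\eps<0.1204$ and $\theta>0$ there is a constant $\gamma>0$ such that, if $D\le N^{\eps}$, then preprocessing takes $O(N^2/D^{\gamma})$ time and a query takes $O(D^{\theta})$ time.
\end{enumerate}
\end{theorem}

\paragraph{Earlier proofs.}
The proof in~\cite{AV26} applies an identity of Sch\"onhage~\cite{Sch81} recursively, following Coppersmith~\cite{Cop82}. It first prunes the recursion tree, which saves a factor of about $D^{1/18}$. Theorems~\ref{thm:wanted} and~\ref{thm:ds} come from a second construction. This groups the leaves of the tree into ``boxes,'' gives a rule that assigns boxes to each entry, proves that they partition the relevant leaves, and evaluates all boxes by dynamic programming. The parameters are then tuned with entropy estimates.

Karingula and Lovett~\cite{KL26} give a simpler proof of a weaker statement. From a smaller case of Sch\"onhage's identity they build a multiplication rule with shared and private products. They apply it recursively, and count the requests that follow each pattern of shared and private steps. Their algorithm needs $W$ in advance, and their main bound~\cite[Theorem~2.1]{KL26} assumes $N\ge D^{6k}$ for a parameter $k\ge81$, which has to grow as $\kappa$ tends to zero.

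Other work has gone in different directions. Majdoddin~\cite{Maj26} extends the range of $D$ to $N^{0.172}$ with another identity. Alman, Nogler, and Vassilevska Williams~\cite{ANV27} obtain nontrivial data structures even slightly beyond $D=\sqrt N$, using a general framework of identities and fast rectangular matrix multiplication. Chan, Itakura, Ma, and Yu~\cite{CIMY26} present a simpler route to subquadratic $3$SUM, through subset convolution, which bypasses matrix multiplication. They also point out a difficulty common to~\cite{AV26} and~\cite{KL26}: one must work out which nodes of a recursion tree the wanted entries need.

\paragraph{Our proof.}
We keep the algebraic starting point of~\cite{AV26}, which expresses entries of $XY$ as sums over strings, and their way of cutting $X$ and $Y$ into bands. We also keep their central observation that the strings with few zeros are rare. All of this is reproved below. The simplification comes from a closure property: every linear map in the algorithm is computed by Yates's recurrence~\cite{Yat37}, and this recurrence never refers to a string with more zeros than the current one. The property has two uses.
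\begin{itemize}
\item \textbf{No pruning and no boxes.} We tabulate the recurrence on the strings with few zeros. A query runs the same recurrence and stops when it meets the table. It is therefore correct by definition, and its cost is essentially the size of a Hamming ball. Our Lemma~\ref{lem:query} takes the place of Lemmas~10, 11, and 27--29 of~\cite{AV26}.
\item \textbf{No entropy estimates.} We encode the inputs only on the strings that a query can reach. Encoding a band of $n$ rows then costs about $n^2$, and the trivial upper bound on $n$ suffices. No lower bound on a binomial coefficient is needed, and both parts of Theorem~\ref{thm:ds} follow by substituting two integers into one statement.
\end{itemize}
In comparison with~\cite{KL26}, there is no intermediate multiplication rule, no sets of requests are passed down or merged, and there is no count by patterns.

\subsection{Consequences by known reductions}

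For completeness, we also derive the deterministic algorithms of~\cite{AV26} for the three problems above.

\begin{theorem}[{\cite[Theorems~19 and~22]{AV26}}]\label{thm:apps}
Suppose that all input numbers are integers of absolute value $n^{O(1)}$. On a word RAM with $O(\log n)$-bit words, there are deterministic algorithms for
\begin{itemize}[nosep]
\item Exact Triangle in $O(n^{2.9983})$ time,
\item $3$SUM in $O(n^{1.9992})$ time, and
\item APSP without negative cycles, and the $(\min,+)$-product of $n\times n$ matrices, in $O(n^{2.99942})$ time.
\end{itemize}
\end{theorem}

Better exponents are now known (see~\cite{ANV27}), and we claim no new running times. The other applications in~\cite{AV26}, such as those to real inputs, follow from Theorems~\ref{thm:ds} and~\ref{thm:apps} by reductions that we do not repeat.

\paragraph{Organization.}
Section~\ref{sec:matrix} contains the whole proof of Theorems~\ref{thm:wanted} and~\ref{thm:ds}, and relies on no outside result. Section~\ref{sec:reduction} proves Theorem~\ref{thm:apps}, and Section~\ref{sec:conclusion} ends with a question.

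\section{Computing entries of a thin matrix product with one recurrence}\label{sec:matrix}

We prove the following theorem, and choose its two parameters in Section~\ref{sec:params}. The notation $\Ot$ hides a fixed power of $\log(2D)$. Constant factors may depend on $a$, $b$, and the exponent in the bound $N^{O(1)}$ on the entries. We write $[k]$ for $\{1,\dots,k\}$.

\begin{theorem}\label{thm:main}
Fix integers $a\ge1$ and $b>10a$, and let
\[
\lambda:=\frac{b}{2a}\log_410,\qquad
\gamma:=\frac1a\log_4\frac{b-a}{9a}>0,\qquad
\eta:=\frac1a\log_4(9ea).
\]
If $N\ge D^{\lambda+\gamma}$, then a deterministic data structure preprocesses $X$ and $Y$ in $\Ot(N^2/D^{\gamma})$ time, and then returns any entry of $XY$ in $\Ot(D^{\eta})$ time.
\end{theorem}

Our alphabet is $\Sigma:=([3]\times[3])\cup\{0\}$. Its ten letters are the nine cells of a $3\times3$ grid and the letter $0$. For a function $H\colon\Sigma^L\to\Z$ and a string $w\in\Sigma^L$, define the \defn{wildcard sum}
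\[
H^*(w):=\sum_{v\in\Sigma^L:\ v_\ell=w_\ell\text{ whenever }w_\ell\ne0}H(v).
\]
Thus each zero of $w$ is a wildcard that ranges over all ten letters, including $0$ itself.

\paragraph{Technique overview.}
We cut $XY$ into square tiles. The entries of a tile are wildcard sums of one function $H$, at strings with exactly $m$ zeros, and a tile has about as many entries as there are such strings (Section~\ref{sec:identity}). The obvious way to evaluate a wildcard sum is to expand one wildcard at a time. One of the ten branches keeps the letter $0$, and the other nine lose a zero. We store the partial sums of all strings that have lost $t$ or more zeros (Section~\ref{sec:yates}). If $L/m$ is a constant above $10$, these strings are rare, so the table is much smaller than the tile. If $t$ is small compared with $m$, the expansion has few branches before it meets the table.

\subsection{Matrix entries as wildcard sums}\label{sec:identity}

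We write a vector in $\Z^\Sigma$ as a pair: a $3\times3$ matrix, and its value at the letter $0$. Let $\be_1,\be_2,\be_3$ be the standard basis of $\Z^3$, let $\one$ be their sum, and let $\Gamma:=[2]\times[2]$. Define seven \defn{left vectors} $x,p$ and seven \defn{right vectors} $y,q$ by
\begin{alignat*}{3}
x_\alpha&:=(\be_\alpha\one^\top,\ 1), &\qquad y_\beta&:=(\one\be_\beta^\top,\ -1) &\qquad&\text{for }\alpha,\beta\in[3],\\
p_{\alpha\beta}&:=((\be_\alpha-\be_3)\be_\beta^\top,\ 0), & q_{\alpha\beta}&:=(\be_\alpha(\be_\beta-\be_3)^\top,\ 0) &&\text{for }(\alpha,\beta)\in\Gamma.
\end{alignat*}
On the grid, $x_\alpha$ is the indicator of row $\alpha$ and $y_\beta$ is the indicator of column $\beta$. Sch\"onhage's identity~\cite{Sch81} takes the form of the following orthogonality relations, for $h,h'\in\Gamma$:
\begin{equation}\label{eq:orth}
\langle x_\alpha,y_\beta\rangle=\langle x_\alpha,q_h\rangle=\langle p_h,y_\beta\rangle=0,\qquad
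\langle p_h,q_{h'}\rangle=\begin{cases}1&\text{if }h=h',\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, a row and a column share one cell, whose contribution is canceled at the letter $0$. The rows of $q_h$ and the columns of $p_h$ have sum zero. Finally, $\langle p_{\alpha\beta},q_{\alpha'\beta'}\rangle=\langle\be_\alpha-\be_3,\be_{\alpha'}\rangle\,\langle\be_\beta,\be_{\beta'}-\be_3\rangle$, and none of $\alpha,\beta,\alpha',\beta'$ equals $3$.

Fix $1\le m\le L$. Suppose that for each set $Q\subseteq[L]$ of size $m$ we have a $3^{L-m}\times4^m$ matrix $X_Q$ and a $4^m\times3^{L-m}$ matrix $Y_Q$. We index their entries, in lexicographic order, as $X_Q[i,h]$ and $Y_Q[h,j]$ with $i,j\in[3]^{[L]\setminus Q}$ and $h\in\Gamma^Q$. The \defn{encodings} of these two families are the functions on $\Sigma^L$ given by
\begin{align*}
F(v)&:=\sum_{Q,i,h}X_Q[i,h]\,\prod_{\ell\notin Q}x_{i_\ell}(v_\ell)\prod_{\ell\in Q}p_{h_\ell}(v_\ell),\\
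G(v)&:=\sum_{Q,j,h}Y_Q[h,j]\,\prod_{\ell\notin Q}y_{j_\ell}(v_\ell)\prod_{\ell\in Q}q_{h_\ell}(v_\ell).
\end{align*}
The next lemma is~\cite[Lemma~9]{AV26} in this notation.

\begin{lemma}\label{lem:entries}
Let $H(v):=F(v)G(v)$. Given $Q$, $i$, and $j$, let $w$ be the string with $w_\ell=0$ for $\ell\in Q$ and $w_\ell=(i_\ell,j_\ell)$ for $\ell\notin Q$. Then $H^*(w)=(X_QY_Q)[i,j]$.
\end{lemma}

\begin{proof}
Take a term $(Q',i',h')$ of $F$ and a term $(Q'',j'',h'')$ of $G$. Together they place a left vector and a right vector at each position $\ell$. The coefficient of $X_{Q'}[i',h']\,Y_{Q''}[h'',j'']$ in $H^*(w)$ is a product with one factor per position. For $\ell\in Q$, the factor is the inner product of the two vectors. For $\ell\notin Q$, it is the product of their values at $w_\ell$.

By~\eqref{eq:orth}, the factor at $\ell\in Q$ is $1$ if $\ell\in Q'\cap Q''$ and $h'_\ell=h''_\ell$, and it is $0$ otherwise. The three sets have the same size, so a nonzero coefficient requires $Q'=Q''=Q$ and $h'=h''$. In that case the factor at $\ell\notin Q$ is $x_{i'_\ell}(w_\ell)\,y_{j''_\ell}(w_\ell)$, which is $1$ if $(i'_\ell,j''_\ell)=(i_\ell,j_\ell)$ and $0$ otherwise. Hence $H^*(w)=\sum_hX_Q[i,h]\,Y_Q[h,j]$.
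\end{proof}

\subsection{Yates's recurrence on strings with few zeros}\label{sec:yates}

Let $T$ be a $\Sigma\times\Sigma$ matrix with entries in $\{0,\pm1\}$, and let $f\colon\Sigma^L\to\Z$. Write $w[\ell\gets s]$ for the string $w$ with its $\ell$-th letter replaced by $s$. \defn{Yates's recurrence}~\cite{Yat37} is
\begin{equation}\label{eq:yates}
f_0:=f,\qquad f_\ell(w):=\sum_{s\in\Sigma}T[w_\ell,s]\;f_{\ell-1}(w[\ell\gets s])\qquad(1\le\ell\le L).
\end{equation}
Expanding it from $\ell=L$ down to $\ell=1$ gives
\begin{equation}\label{eq:power}
f_L(w)=\sum_{v\in\Sigma^L}f(v)\prod_{\ell=1}^LT[w_\ell,v_\ell].
\end{equation}

Let $\cS_z\subseteq\Sigma^L$ be the set of strings with at most $z$ zeros. We store a function on $\cS_z$ in a trie, which can be built in $O(L|\cS_z|)$ time and accessed in $O(L)$ time. In this subsection arithmetic has unit cost; we check the sizes of the numbers in Section~\ref{sec:proof}. The following observation is the idea behind trimmed M\"obius inversion~\cite{BHKK10}.

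\begin{lemma}\label{lem:trim}
Suppose that $T[r,0]=0$ for every letter $r\ne0$. Given $f$ on $\cS_z$, we can compute all of $f_1,\dots,f_L$ on $\cS_z$ in $O(L^2|\cS_z|)$ time.
\end{lemma}

\begin{proof}
A term of~\eqref{eq:yates} with a nonzero coefficient never replaces a nonzero letter by $0$. So each value of $f_\ell$ on $\cS_z$ is a signed sum of at most ten values of $f_{\ell-1}$ on $\cS_z$.
\end{proof}

The next lemma is the entire data structure. It uses nothing about matrix products.

\begin{lemma}\label{lem:query}
Let $1\le t\le m\le L$, and suppose that $H$ can be evaluated at any string of $\cS_m$ in $O(L)$ time. After $O(L^2|\cS_{m-t}|)$ preprocessing time, we can compute $H^*(w)$, for any string $w$ with exactly $m$ zeros, in $O(L^2(9em/t)^t)$ time.
\end{lemma}

\begin{proof}
Let $T[r,s]:=1$ if $r=0$ or $r=s$, and $T[r,s]:=0$ otherwise. With $H_0:=H$, the recurrence~\eqref{eq:yates} becomes
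\begin{equation}\label{eq:decode}
H_\ell(v)=\begin{cases}
H_{\ell-1}(v)&\text{if }v_\ell\ne0,\\[2pt]
\sum_{s\in\Sigma}H_{\ell-1}(v[\ell\gets s])&\text{if }v_\ell=0,
\end{cases}
\end{equation}
and $H_L=H^*$ by~\eqref{eq:power}. To preprocess, tabulate $H_0,\dots,H_L$ on $\cS_{m-t}$ by Lemma~\ref{lem:trim}. To answer a query, compute $H_L(w)$ recursively. A call for $H_\ell(v)$ reads the table if $v\in\cS_{m-t}$. Otherwise it evaluates $H(v)$ if $\ell=0$, and applies~\eqref{eq:decode} if $\ell>0$.

It remains to count the calls. A step changes at most one letter, which is a zero, and the recursion stops once $t$ zeros are gone. So every string reached is $w$ with at most $t$ of its $m$ zeros replaced by nonzero letters. Two calls with the same $\ell$ have different strings: where their paths separated, they received different letters at a position that is not touched again. Hence the number of calls for each $\ell$ is at most
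\[
\sum_{d=0}^t\binom md9^d\;\le\;\Big(\frac{9m}t\Big)^t\sum_{d=0}^m\binom md\Big(\frac tm\Big)^d\;=\;\Big(\frac{9m}t\Big)^t\Big(1+\frac tm\Big)^m\;\le\;\Big(\frac{9em}t\Big)^t,
\]
and each call takes $O(L)$ time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{Setting up.} Let $t$ be the least positive integer with $4^{at}\ge D$, and let $m:=at$ and $L:=bt$. Then $4^m=\Theta(D)$ and $L=O(\log(2D))$. With $\rho:=9a/(b-a)<1$, the definitions of $\lambda$, $\gamma$, and $\eta$ say that
\begin{equation}\label{eq:params}
10^{L/2}=\Theta(D^{\lambda}),\qquad \rho^t=\Theta(D^{-\gamma}),\qquad (9em/t)^t=\Theta(D^{\eta}).
\end{equation}
Let $M:=\binom Lm9^{L-m}$ be the number of strings with exactly $m$ zeros. Let $K:=\big\lfloor\binom Lm^{1/2}\big\rfloor$ and $n:=K\cdot3^{L-m}$, so that $M/4\le n^2\le M\le10^L$. The assumption $N\ge D^{\lambda+\gamma}$ gives
\begin{equation}\label{eq:n}
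n\le10^{L/2}=O(N/D^{\gamma}).
\end{equation}
There are $\binom Lz9^{L-z}$ strings with exactly $z$ zeros. For $1\le z\le m$, passing from $z$ to $z-1$ multiplies this number by $9z/(L-z+1)\le9m/(L-m)=\rho$. Summing a geometric series, we get
\begin{equation}\label{eq:count}
|\cS_m|=O(M)=O(n^2),\qquad|\cS_{m-t}|=O(\rho^tM)=O(n^2/D^{\gamma}).
\end{equation}

\emph{Bands.} Pad $X$ and $Y$ with zeros so that the inner dimension is $4^m$ and the outer dimension is a multiple of $n$. By~\eqref{eq:n}, the outer dimension is still $O(N)$. Cut $X$ into \defn{row bands} of $n$ rows, and each band into $K$ blocks of $3^{L-m}$ rows. Cut the columns of $Y$ into \defn{column bands} and blocks in the same way. List $K^2\le\binom Lm$ distinct sets $Q_{rc}\subseteq[L]$ of size $m$, for $r,c\in[K]$, in $\Ot(n^2)$ time.

A row band defines a family of matrices: $X_{Q_{rc}}$ is its $r$-th block, for every $c$, and $X_Q=0$ for the sets $Q$ not on the list. Likewise, a column band defines the family in which $Y_{Q_{rc}}$ is its $c$-th block, for every $r$, and the other $Y_Q$ are zero. Let $F$ and $G$ be the encodings of a row band and a column band. The product of block $r$ of the first and block $c$ of the second is $X_{Q_{rc}}Y_{Q_{rc}}$. So, by Lemma~\ref{lem:entries}, every entry of the product of the two bands is a wildcard sum of $H=FG$ at a string with exactly $m$ zeros.

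\emph{Encoding.} For each row band, we compute $F$ on $\cS_m$ as follows. Name the seven left vectors by seven distinct nonzero letters. Let $T$ have each left vector as the column with its name, and let the other three columns, including column $0$, be zero. A term $(Q,i,h)$ of $F$ is a sequence of $L$ left vectors, whose names form a string $v\in\cS_0$ that determines the term. Set $f(v):=X_Q[i,h]$ for these strings, and $f:=0$ elsewhere. Then $F=f_L$ by~\eqref{eq:power}, so Lemma~\ref{lem:trim} computes $F$ on $\cS_m$ in $\Ot(|\cS_m|)=\Ot(n^2)$ time. We treat the column bands in the same way, using the right vectors. There are $O(N/n)$ bands, so the total time is $\Ot(Nn)$, which is $\Ot(N^2/D^{\gamma})$ by~\eqref{eq:n}.

\emph{Tables.} For each pair of a row band and a column band, run the preprocessing of Lemma~\ref{lem:query} on $H=FG$. We do not write $H$ down on $\cS_m$, since any one value costs only two lookups and a multiplication. By~\eqref{eq:count}, the $O(N^2/n^2)$ pairs take $\Ot(n^2/D^{\gamma})$ time each, and $\Ot(N^2/D^{\gamma})$ time in all.

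\emph{Queries.} Given a position of $XY$, find its two bands, its blocks $r$ and $c$, and its row $i$ and column $j$ inside these blocks. Form the string $w$ of Lemma~\ref{lem:entries} for $Q_{rc}$, $i$, and $j$. This takes $O(L)$ time. Return $H^*(w)$, which Lemma~\ref{lem:query} computes in $\Ot(D^{\eta})$ time by~\eqref{eq:params}.

\emph{Word size.} A round of~\eqref{eq:yates} increases the largest absolute value by a factor of at most $10$. So if the input entries are bounded by $U\ge1$, then all values are bounded by $10^{3L}U^2$, which is polynomial in $N$ by~\eqref{eq:n}. The same is true of all addresses. \qed

\begin{remark}[relation to the original proof]
The letter $0$ is the term $P_0$ of~\cite{AV26}, and the two counts that we balance, in Lemma~\ref{lem:query} and in~\eqref{eq:count}, are theirs. The numbers in our tables are the values of their boxes, and inside the table~\eqref{eq:decode} is their dynamic program. They also note the analogy with trimmed M\"obius inversion. What changes here is that the same recurrence is used outside the table, so that boxes never have to be defined, assigned to an entry, or shown to form a partition. In addition, an encoding has $O(M)$ values here and $10^L$ values there. Comparing $10^L$ with $M$ is what required the entropy estimates.
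\end{remark}

\subsection{Choosing the parameters}\label{sec:params}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
For (a), apply Theorem~\ref{thm:main} with $a=9$ and $b=189$. (These are the ratios $t=m/9$ and $L=21m$ of~\cite{AV26}.) Then
\[
\lambda=\tfrac{21}2\log_410=17.44\ldots,\qquad
\gamma=\tfrac19\log_4\tfrac{20}9=0.0640\ldots,\qquad
\eta=\tfrac19\log_4(81e)=0.4323\ldots.
\]
So $\lambda+\gamma<18$, and the strict inequalities $\gamma>0.063$ and $\eta<0.437$ absorb the logarithmic factors.

For (b), take $b=10a+1$ and let $a$ grow. Then $\gamma$ and $\eta$ tend to $0$, while $\lambda$ tends to
\[
5\log_410=8.3048\ldots<\frac1{0.1204}<\frac1\eps.
\]
Fix $a$ so large that $\lambda+\gamma\le1/\eps$ and $\eta<\theta$. Now $D\le N^{\eps}$ implies $N\ge D^{\lambda+\gamma}$, so Theorem~\ref{thm:main} applies. It gives preprocessing time $O(N^2/D^{\gamma/2})$ and query time $O(D^{\theta})$.
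\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wanted}]
Build the data structure of Theorem~\ref{thm:ds} and query every position of $W$. In (a), the queries take $O(N^2D^{0.437-0.5})=O(N^2/D^{0.063})$ time. In (b), choose $\theta=\kappa/2$. The queries then take $O(N^2/D^{\kappa/2})$ time, and we replace $\gamma$ by $\min\{\gamma,\kappa/2\}$.
\end{proof}

\section{Exact Triangle, 3SUM, and APSP reduce to thin matrix products}\label{sec:reduction}

The ideas in this section are not ours. We give the reduction of~\cite[Theorem~17]{AV26}, which builds on~\cite{VX20,CX24,FKP24}, for the one choice of parameters that we need. We then quote two published reductions.

\subsection{Solving Exact Triangle with the data structure}

We state Exact Triangle for three $n\times n$ integer matrices $A,B,C$. The question is whether
\[
\sigma(i,j,k):=A[i,k]+B[k,j]+C[i,j]
\]
is zero for some $i,j,k\in[n]$. For a graph, let all three be the weight matrix, and give the non-edges and the diagonal a weight larger than twice every absolute edge weight.

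\begin{theorem}\label{thm:triangle}
Exact Triangle with integer weights of absolute value $n^{O(1)}$ has a deterministic algorithm with running time $O(n^{3-0.00175}\log n)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $D:=\lfloor n^{1/18}\rfloor$. For a prime $P\in[\sqrt D/2,\sqrt D]$, a set $V\subseteq[n]$, and a residue $r\in\Z_P$, define two $0/1$ matrices, with inner index $(k,s)\in V\times\Z_P$, by
\[
X_{V,r}[i,(k,s)]=1\iff s\equiv A[i,k]+r,\qquad
Y_V[(k,s),j]=1\iff s\equiv-B[k,j],
\]
where the congruences are modulo $P$. If $r\equiv C[i,j]$, then
\begin{equation}\label{eq:hash}
(X_{V,r}Y_V)[i,j]=\big|\{k\in V:\ P\text{ divides }\sigma(i,j,k)\}\big|.
\end{equation}

\emph{Choosing the prime.} Call a triple a \defn{false positive} if its $\sigma$ is a nonzero multiple of $P$. The primes in our range have size $n^{\Omega(1)}$, so only $O(1)$ of them divide any nonzero $\sigma$. By the prime number theorem, the range contains $\Omega(\sqrt D/\log D)$ primes. Hence one of them has $O(n^3\log n/\sqrt D)$ false positives. The triples with $\sigma=0$ are the same for all primes, so it suffices to choose the $P$ that minimizes the number of triples with $P\mid\sigma$. We compute this number from~\eqref{eq:hash} with $V=[n]$. For each of the $P$ residues, this takes $P$ products of $n\times n$ matrices, and Strassen's algorithm~\cite{Str69} computes each product in $O(n^{2.81})$ time. The total over all primes is $O(D^{3/2}n^{2.81})=O(n^{2.9})$.

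\emph{Querying.} Split $[n]$ into $O(n/g)$ sets $V$ of size at most $g:=\lceil D^{0.4685}\rceil\le\sqrt D$. For each $V$, apply Theorem~\ref{thm:ds}(a) to the $P$ pairs $(X_{V,r},Y_V)$, padding their inner dimension $|V|P$ to $D$. Then make one query for each $(i,j)$ to learn the count~\eqref{eq:hash}. This takes $O(Pn^2/D^{0.063}+n^2D^{0.437})=O(n^2D^{0.437})$ time per set, and $O(n^3/D^{0.0315})$ time in all.

\emph{Searching.} Whenever a count is positive, test every $k\in V$, and stop with the answer yes if $\sigma(i,j,k)=0$. If this never happens, answer no. This is correct because every solution makes its count positive. A failed search contains a false positive, and different searches examine different triples. So the searches take $O(g\cdot n^3\log n/\sqrt D)=O(n^3\log n/D^{0.0315})$ time. Since $0.0315/18=0.00175$, the theorem follows.
\end{proof}

\subsection{From Exact Triangle to 3SUM and APSP}

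\begin{theorem}[Known reductions]\label{thm:known}
Let $0<\delta<1$, and suppose that Exact Triangle with polynomially bounded integer weights has a deterministic $O(n^{3-\delta})$-time algorithm. Then, for polynomially bounded integer inputs, there are deterministic algorithms for
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $3$SUM in $n^{2-\delta/2+o(1)}$ time~\cite{CH20,VW13}, and
\item the $(\min,+)$-product, and APSP without negative cycles, in $n^{3-\delta/3+o(1)}$ time~\cite{VW13,VW18}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:apps}]
By Theorem~\ref{thm:triangle}, we may take $\delta=0.001745$ in Theorem~\ref{thm:known}. Then $3-\delta<2.9983$, $2-\delta/2<1.9992$, and $3-\delta/3<2.99942$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The proof separates the matrix theorem into an algebraic statement, Lemma~\ref{lem:entries}, and a statement about wildcard sums of an arbitrary function, Lemma~\ref{lem:query}. It also shows directly where the constant $0.1204$ comes from. Losing a zero makes a string rarer once $L/m$ exceeds $10$, and at $L=10m$ the side of a tile is about $10^{L/2}=D^{5\log_410}$, which has to stay below $N$. The data structures of~\cite{Maj26,ANV27} handle thicker products by other identities and further ideas. Do they have proofs of comparable length?

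\end{document}
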